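\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Distributed Learning in Social Groups with\\ Fewer Members than Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning dynamics of Celis, Krafft and Vishnoi, $N$ individuals repeatedly choose among $m$ options. Each looks at the choice of a random peer or, with probability $\mu$, at a random option. It then adopts that option with a probability that is $e^\delta$ times larger if the option's latest reward was good. The average regret is known to be at most $6\delta$ when $N\ge (m/\mu)^{\Theta(1/\delta^2)}$, for horizons $T$ up to a polynomial in $N$. {\em How large does the group have to be?}
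We show that it can be much smaller than the number of options. Once $N$ exceeds a fixed polynomial in $\ln m$ and $1/\mu$, the regret at every horizon is at most
\[
2\delta+\delta\,\frac{\ln m}{\ln N}+O\Big(\frac{\ln m}{\delta T}+\frac{m}{N\mu\delta T}\Big).
\]
In particular, for large $m$, a group of $m^{1/3}$ individuals reaches regret $6\delta$. We also prove lower bounds. For $\mu=\delta^2/6$ and $T\ge \ln m/\delta^2$ they determine the worst-case regret up to a constant factor.
\end{abstract}

\section{Introduction}
Imitation lets a group store information that none of its members remembers. An option that has done well is popular, and a popular option is likely to be tried again. Celis, Krafft and Vishnoi \cite{CKV} made this precise for a group of $N$ individuals facing $m$ options of unknown quality. In every time step each individual does two things:
\begin{enumerate}
\item {\bf Sampling --} it picks a candidate option, usually by copying someone, and
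\item {\bf Adopting --} it takes the candidate or sits out, depending on one noisy signal.
\end{enumerate}
They showed that a very large group follows the multiplicative weights update (MWU) method, with a learning rate $\delta$ set by the adoption rule, and hence has regret $O(\delta)$.

Their argument needs every option to have many adopters at all times, and it needs $N\ge m^{\Theta(1/\delta^2)}$. A real group may well have more options than members. Most options then have no adopter, and the best one can be found, lost and found again. {\em Does imitation still work in such a group?}

\subsection*{Our Contribution.}
It does. For the same dynamics and the same notion of regret, we answer two questions.
\begin{itemize}
\item {\em What does a small population cost in the long run?} The cost is of order $\delta\ln m/\ln N$. Thus, for any fixed $\gamma>0$ and large $m$, a group of size $m^\gamma$ has regret $O(\delta)$.
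\item {\em How long does a small population need?} It needs on the order of $m/(N\mu\delta^2)$ additional steps, where $\mu$ is the exploration rate. The guarantee then holds at all later horizons.
\end{itemize}
Both answers come with lower bounds. The proofs do not compare the group with an infinite population. Instead, they compare the rate at which good options are discovered with the rate at which they are lost.

\section{Model, Our Results and Overview}
\subsection{The Model}
We use the model and the parameter range of \cite{CKV}. There are $m\ge2$ options, with qualities $1\ge\eta_1\ge\dots\ge\eta_m\ge0$ and {\em gaps} $\Delta_j=\eta_1-\eta_j$. The rewards $R_j^t\sim\mathrm{Bernoulli}(\eta_j)$ are independent. Throughout,
\[
\tfrac12<\beta\le\tfrac{e}{e+1},\qquad \delta=\ln\tfrac{\beta}{1-\beta}\in(0,1],\qquad 0<6\mu\le\delta^2 .
\]
Let $X_j^t$ be the number of adopters of option $j$ at time $t$. Put $K^t=\sum_jX_j^t$ and $Q_j^t=X_j^t/K^t$, and let $Q^0$ be uniform. In step $t+1$ the individuals act as follows, independently given the rewards.

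\paragraph{(1) Sampling.} With probability $\mu$ an individual {\em explores} a uniformly random option. Otherwise it draws an option from $Q^t$, by {\em copying} a uniformly random adopter. Its candidate has distribution $p^t=(1-\mu)Q^t+\mu/m$.

\paragraph{(2) Adopting.} It adopts its candidate $j$ with probability $w_j^{t+1}=(1-\beta)e^{\delta R_j^{t+1}}\in\{1-\beta,\beta\}$, and otherwise sits out.

If nobody adopts, $Q^t$ may be any distribution determined by the history. The regret is
\[
\Reg_N(T)=\eta_1-\frac1T\sum_{t=1}^T\sum_{j=1}^m\E[Q_j^{t-1}R_j^t]=\frac1T\sum_{t=0}^{T-1}\E\ip{Q^t,\Delta}.
\]

\subsection{Our Results and Overview}
The main theorem of \cite{CKV} gives $\Reg_N(T)\le6\delta$ when $N\ge(m/\mu)^{\Theta(1/\delta^2)}$ and $\ln m/\delta^2\le T\le N^{10}/(m\delta)$. As a first step, we show that $N\ge6m/\mu$ gives regret at most $3\delta/2$ for all $T\ge\ln m/\delta^2$ (Theorem~\ref{thm:large}). Our main result, Theorem~\ref{thm:main}, concerns much smaller groups.

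\emph{\textbf{A group with fewer members than options has low regret.} If $N$ is at least a fixed polynomial in $\ln m$ and $1/\mu$, then $\Reg_N(T)\le\delta(3+\log_Nm)$ for all $T\ge C(\ln m+m/(N\mu))/\delta^2$.}

The converse is Theorem~\ref{thm:lower}.

\emph{\textbf{Both costs of a small group are unavoidable.} For $\mu=\delta^2/6$, $T\ge\ln m/\delta^2$ and the same range of $N$, the worst-case regret is of order $\min\{1,\ \delta+\delta\log_Nm+m/(N\delta^3T)\}$.}

Here is where $\log_Nm$ comes from. All individuals who consider an option see the same reward, so one unlucky streak can remove the option from the whole group. If the option has advantage $\Delta$, such a streak has probability $N^{-\Theta(\Delta/\delta)}$. Rediscovery happens at a rate proportional to $1/m$. The two rates balance when $\Delta$ is of order $\delta\log_Nm$.

The upper bound has two difficulties. First, the group can slide to a bad option through many options, each only slightly worse than the last. We therefore follow a set $G$ of good options, chosen so that the number of competitors grows slowly with their distance from $G$. We show that $G$ is lost only slowly, compared with the rate at which it is found.

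Second, a newly explored option spreads only while the rest of the group keeps doing badly. We must rule out that the rest improves exactly when a good option appears. We do so by showing that a small family of imitators has almost no effect on the law of everyone else. The family is then a branching process in a given environment. In such a process the survival probabilities, summed over all founding times, telescope to a logarithm of the total growth. This converts accumulated regret into a probability of discovery.

\section{Related Work}
The closest work is \cite{CKV}, from which we take the model and the view of popularity as a vector of weights. Its infinite population update is a form of the fixed-share algorithm \cite{HW}, and our logarithmic potential is the usual one for MWU \cite{AHK}.

Su, Zubeldia and Lynch \cite{SZL} show that related bounded-memory dynamics eventually agree on the best option, with high probability in a large population. Lazarsfeld and Alistarh \cite{LA} obtain cumulative regret $O(\log m+\log^3N)$ for a different memoryless protocol, which has no exploration. They treat the qualities as constants and start with $N/m$ individuals on each option. We know of no earlier regret bound for the dynamics of \cite{CKV} with $N<m$.

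In the language of population genetics, the dynamics is a Wright--Fisher process with mutation and fluctuating selection. For two types, the large effect of such fluctuations on the fate of the worse type is known \cite{DS,MS}, and it is the mechanism behind our $\log_Nm$ term. Approximating a rare type by a branching process is classical; see \cite{Ch}. Limits of rare mutations \cite{Ch,FI} treat one invader at a time, whereas here about $N\mu\gg1$ individuals explore in every step.

Several of our tools are standard. Lemma~\ref{lem:bp} uses the generating function method for varying environments \cite{Ag,Ke}. The choice of $G$ is a form of region growing \cite{LR}. Lemma~\ref{lem:log} adapts the usual analysis of the add-one estimator, and Theorem~\ref{thm:lower}(b) uses the moment duality of the Wright--Fisher model.

\section{Technical Details and Proofs}
\subsection{Basic Facts}
We use the Chernoff and Azuma--Hoeffding inequalities, and Hoeffding's lemma: $\E e^{xY}\le e^{x\E Y+x^2/8}$ for $Y\in[0,1]$ and real $x$. Our parameters satisfy $-\ln(1-\mu)\le\delta^2/5$ and $w_j^t\in[1/4,3/4]$. With $r_t=\ip{p^t,\Delta}$ we have $\ip{Q^t,\Delta}\le r_t+\mu$, so
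\begin{equation}\label{eq:r}
\Reg_N(T)\le\frac\delta6+\frac1T\sum_{t<T}\E r_t .
\end{equation}
Let $B$ and $G$ be disjoint sets of options, where every quality in $B$ is at least $d$ below every quality in $G$. Let $w_B$ and $w_G$ be fixed convex combinations of the $w_j^t$ over these sets. Convexity, independence and Hoeffding's lemma give
\begin{equation}\label{eq:ratio}
\E(w_B/w_G)^a\le e^{-a\delta d+a^2\delta^2/4}\qquad\text{if $a\ge1$, or if $a>0$ and $|B|=1$.}
\end{equation}
For independent events with probabilities $q_i\le1-e^{-5}$,
\begin{equation}\label{eq:none}
e^{-6\sum q_i}\le\P(\text{none occurs})\le e^{-\sum q_i}.
\end{equation}

\begin{lemma}[Branching in a given environment]\label{lem:bp}
Let $\lambda_1,\dots,\lambda_n\in(0,5]$. For $0\le t\le s\le n$ put
\[
M_{t,s}=\lambda_{t+1}\cdots\lambda_s,\qquad V_t=\sum_{s=t}^nM_{s,n},\qquad \pi_t=M_{t,n}/V_t .
\]
Let $Y_t=1$, and for $s>t$ let $Y_s$ be Poisson with mean $\lambda_sY_{s-1}$ given the past. Then, for $y\ge2$:
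\begin{enumerate}
\item[(i)] $\pi_t\le\P(Y_n>0)\le2\pi_t$ and $\P(0<Y_n\le y)\le16\pi_ty/V_t$.
\item[(ii)] $\P(\max_sY_s>y)\le\max_sM_{t,s}/y$.
\item[(iii)] $V_n=\pi_n=1$. For $t<n$ we have $1\le V_t/V_{t+1}\le6$ and $\frac13\ln\frac{V_t}{V_{t+1}}\le\pi_t\le\ln\frac{V_t}{V_{t+1}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\chi(x)=1/(1-e^{-1/x})$ satisfies $x+\frac12\le\chi(x)\le x+1$ and $0\le\chi'\le1$. For $y\ge1$ put $\psi(y)=1/(1-\E(1-1/y)^{Y_n})$. Composing generating functions shows that $\psi(y)$ is obtained from $y$ by applying $x\mapsto\chi(x/\lambda_s)$ for $s=n,\dots,t+1$. Hence $V_t/2\le M_{t,n}\psi(1)\le V_t$ and $0\le\psi(y)-\psi(1)\le y/M_{t,n}$. Now $\P(Y_n>0)=1/\psi(1)$, and
\[
\tfrac14\P(0<Y_n\le y)\le\E[(1-1/y)^{Y_n};Y_n>0]=\frac1{\psi(1)}-\frac1{\psi(y)}\le\frac{4\pi_t^2y}{M_{t,n}} .
\]
This proves (i). Part (ii) is the maximal inequality for the martingale $Y_s/M_{t,s}$. Part (iii) follows from $V_t-V_{t+1}=M_{t,n}\le5V_{t+1}$ and $\pi_t=1-V_{t+1}/V_t$.
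\end{proof}

\subsection{Large Populations}
For a set $J$ of options, let $\rho(J)=N\mu|J|/m$. This is the expected number of individuals who explore $J$ in one step.

\begin{lemma}\label{lem:log}
Let $h\ge0$, $A=\{j:\Delta_j\le h\}$ and $\gamma\ge6/N$. Given the history up to time $t$,
\[
\E\ln(Q^{t+1}(A)+\gamma)\ge\ln p^t(A)+\delta(r_t-h)_+-\delta^2/8 .
\]
\end{lemma}
\begin{proof}
Condition also on $R^{t+1}$. Put $w=\ip{p^t,w^{t+1}}$, $q=\sum_{j\in A}p^t_jw^{t+1}_j/w$ and $g=1/\gamma$. There are $K\sim\Bin(N,w)$ adopters, and given $K$, a number $X\sim\Bin(K,q)$ of them are in $A$. Even when $K=0$, we have $Q^{t+1}(A)+\gamma\ge(X+1)/\max(K,g)$ and $\E[q/(X+1)\mid K]\le1/(K+1)$. With $K'\sim\Bin(N+1,w)$ it follows that
\[
\E\frac{q}{Q^{t+1}(A)+\gamma}\le1+\E\frac{(g-K)_+-1}{K+1}\le1+\frac{\E(g+1-K')_+-1}{(N+1)w}\le1 .
\]
The middle step uses $\P(K=i)/(i+1)=\P(K'=i+1)/((N+1)w)$. The last step uses $\E(g+1-K')_+\le\E e^{g-K'}\le e^{g-(1-1/e)Nw}$, together with $g\le N/6$ and $(1-1/e)/(e+1)>1/6$.

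By Jensen's inequality, $\E\ln(Q^{t+1}(A)+\gamma)\ge\ln q$. Let $p_A$ be $p^t$ conditioned on $A$. Jensen's inequality and Hoeffding's lemma give
\[
\ln q\ge\ln p^t(A)+\delta\ip{p_A-p^t,R^{t+1}}-\delta^2/8 .
\]
The inner product has mean $r_t-\ip{p_A,\Delta}$, and $\ip{p_A,\Delta}\le\min(h,r_t)$.
\end{proof}

\begin{theorem}[Regret in Large Populations]\label{thm:large}
If $A=\{j:\Delta_j\le h\}$ satisfies $\rho(A)\ge6$, then for all $T\ge1$,
\[
\Reg_N(T)\le h+\frac\delta2+\frac{\ln m}{\delta T}.
\]
In particular, this holds with $h=0$ whenever $N\ge6m/\mu$.
\end{theorem}
\begin{proof}
Take $\gamma=\mu|A|/m$, so that $p^{t+1}(A)\ge(1-\mu)(Q^{t+1}(A)+\gamma)$. By Lemma~\ref{lem:log}, the expected increase of $\ln p^t(A)$ in one step is at least $\delta(r_t-h)-(\frac18+\frac15)\delta^2$. Its total increase is at most $\ln m$. Now use \eqref{eq:r} and $\frac18+\frac15+\frac16<\frac12$.
\end{proof}

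\subsection{Main Result: Regret in Small Populations}
\begin{theorem}[Regret in Small Populations]\label{thm:main}
There are absolute constants $C_0$ and $C$ such that, if $N\ge(\ln(2m)/\mu)^{C_0}$, then for all qualities and all $T\ge1$,
\[
\Reg_N(T)\le2\delta+\delta\,\frac{\ln m}{\ln N}+\frac{C}{\delta T}\Big(\ln m+\frac m{N\mu}\Big).
\]
\end{theorem}

Write $\Reg^*_N(T)$ for the supremum of the regret over all qualities.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that, for $N\ge(\ln(2m)/\mu)^{C_0}$ and all $T\ge1$:
\begin{enumerate}
\item[(a)] $\Reg^*_N(T)\ge\mu/(12\delta)$.
\item[(b)] $\Reg^*_N(T)\ge c\min\{1,\ m/(N\delta(1+\mu T))\}$.
\item[(c)] If $\delta\le1/4$ and $m\ge N^{60}$, then $\Reg^*_N(T)\ge\min\{1/5,\ (\delta/21)\log_Nm\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $N\ge(\ln(2m)/\mu)^{C_0}$.
\begin{enumerate}
\item If $N\ge m^{1/3}$, the regret is at most $6\delta$ for all $T\ge C(\ln m+m/(N\mu))/\delta^2$. If $N\le m^{1/127}$ and $\delta<1/30$, the worst-case regret exceeds $6\delta$ for all $T$.
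\item If $\mu=\delta^2/6$ and $T\ge\ln m/\delta^2$, then
$\Reg^*_N(T)=\Theta\big(\min\{1,\ \delta+\delta\log_Nm+\frac{m}{N\delta^3T}\}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is immediate. In the second, $1+\mu T=O(\mu T)$. If (c) does not apply, then $\min\{1,\delta\log_Nm\}=O(\delta)$, and (a) covers this term.
\end{proof}

We prove Theorem~\ref{thm:main} here and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsubsection{Setup}
Put
\[
L=\ln N,\qquad k=\lceil\omega L/\delta^2\rceil,\qquad b=N^{1/4}.
\]
We first choose a large constant $\omega$, and then choose $C_0$ large in terms of $\omega$. So $N$ is large, and $k$, $1/\mu$ and $\ln m$ are below any prescribed positive power of $N$. A quantity is {\em negligible} if it is at most $N^{-c'}$ for some $c'>0$ depending only on $\omega$. It remains negligible when multiplied by a fixed power of $k$. The positive constants $c$, and those in $O(\cdot)$, do {\em not} depend on $\omega$.

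A state is {\em regular} if $K\ge N/5$. From any state, the next one is regular except with probability $e^{-cN}$.

Let $h=\delta(\log_Nm+\frac12)$ and $A=\{j:\Delta_j\le h\}$. If $\rho(A)\ge6$, Theorem~\ref{thm:large} proves Theorem~\ref{thm:main}. {\em From now on we assume $\rho(A)<6$.}

Choose $u\ge0$ to maximize $|\{j:\Delta_j\le u\}|\,N^{-u/\delta}$, and define
\[
G=\{j:\Delta_j\le u\},\qquad H=A\setminus G,\qquad F=[m]\setminus A,\qquad \theta=\log_N(m/|G|).
\]
Comparison with $u=0$ gives $|G|\ge N^{u/\delta}$. Hence $G\subseteq A$ and
\begin{equation}\label{eq:far}
h-u\ge\delta(\theta+\tfrac12).
\end{equation}
For $j\in H$ put $a_j=2(\Delta_j-u)/\delta$. Maximality of $u$, followed by integration against $0.6LN^{-0.6a}\,da$, gives
\begin{equation}\label{eq:count}
|\{j\in H:a_j\le a\}|\le|G|N^{a/2},\qquad\sum_{j\in H}N^{-0.6a_j}\le6|G| .
\end{equation}
Call $j\in H$ {\em close} if $a_j<1$. Split the rest of $H$ into {\em bands} $\{j:a\le a_j<1.1a\}$, for $a=1,1.1,1.1^2,\dots$. Since $a_j\le2\ln m+1$, at most $N^{0.001}$ bands are nonempty.

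For a set $B$ of options write $X_B=\sum_{j\in B}X_j$ and $Z_B=X_B/X_G$. A state is {\em clean} if it is regular, $X_H=0$ and $X_G\ge N^{0.1}$.

\subsubsection{Small families}
Start from a regular state at time $0$. Fix $J\subseteq A$, and mark at most $k$ adopters. Each marked adopter starts a {\em family}. So does each individual who later explores and adopts an option of $J$. An individual who copies a member of a family and adopts belongs to that family in the new step. All other adopters form the {\em background}, with counts $\hat X_j^t$ and total $\hat K^t$.

We compare the first $k$ steps with the following {\em ideal model}.
\begin{itemize}
\item The background runs the dynamics by itself with $N$ individuals, except that anyone who explores $J$ sits out. Its path and the rewards form the {\em environment}.
\item Given the environment, each of $Nk$ pairs (individual, time $t$) independently explores each $j\in J$ with probability $\mu/m$, these events being exclusive. It then founds a family with probability $w_j^t$.
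\item The families are independent branching processes as in Lemma~\ref{lem:bp}. A family on option $j$ has $\lambda_t=(1-\mu)Nw_j^t/\hat K^{t-1}$.
\end{itemize}
We call the pairs and the marked adopters {\em slots}. Except with probability $ke^{-cN}$, the environment has $\hat K^t\ge N/5$ for $1\le t\le k$, and then all $\lambda_t\le5$. Whenever we discard a negligible set of environments, we include this exception.

\begin{lemma}[Decoupling]\label{lem:couple}
The dynamics and the ideal model can be coupled, with the same pairs exploring $J$, so that the following holds outside an event $\mathcal E$. Up to and including time $k$, or the first time a family exceeds size $b$ if that is earlier, the two processes agree, the state is regular, and at most $k^2$ families have been started. Moreover,
\[
\P(\mathcal E)\le N^{-1/5},\qquad \P(\mathcal E\text{ and some pair explores }J')\le\rho(J')N^{-1/5}\quad\text{for all }J'\subseteq J .
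\]
\end{lemma}
\begin{proof}
Condition on which pairs explore which options of $J$. Their number is binomial with mean at most $6k$. It exceeds $k^2-k$ with probability at most $1/N$, even given that one specified pair explores $J'$. The expected number of pairs exploring $J'$ is $k\rho(J')$. So it suffices to couple each step with error $O(\bar b/\sqrt N)$, where $\bar b=k^2b$ bounds the total size of the families.

Use the same rewards in both processes, and the same adoption decisions for the $I\le k^2$ explorers of $J$. In the dynamics, the number $Y$ of individuals who join existing families is binomial. Its mean is $O(\bar b)$, and is within a factor $1+O(\bar b/N)$ of the ideal Poisson mean. The two laws are therefore at total variation distance $O(\bar b^2/N)$. Given $Y$, the split among families has the same law in both processes.

The other $N-I-Y$ individuals are conditionally independent. Each of their outcomes, including sitting out, has probability within a factor $1+O(\bar b/N)$ of its ideal value. The relative entropy is thus $O(\bar b^2/N^2)$ per individual. By Pinsker's inequality, the total variation distance is $O(\bar b/\sqrt N)$.

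Finally, we restore the $I+Y$ missing individuals to the ideal background. Given its total, its composition is unaffected. The total is binomial with success probability in $[1/5,3/4]$, so each added individual changes its law by $O(1/\sqrt N)$. Since $\E(I+Y)=O(\bar b)$, the claim follows.
\end{proof}

Given a horizon $n\le k$, call a family {\em large} if it exceeds size $b$ by time $n$. Call it {\em visible} if it is large or is nonempty at time $n$.

\subsubsection{Finding a good option}
Start from a regular state with $NQ(A)<k$. Mark all adopters of $A$ and take $J=A$. Put
\[
\hat p^t=(1-\mu)\hat X^t/\hat K^t+\mu/m,\qquad \hat r_t=\ip{\hat p^t,\Delta},\qquad S_t=\delta\sum_{s<t}(\hat r_s-h-\delta/3).
\]
Let $n$ be the first time with $S_n\ge L/2$ or $n=k$. An {\em attempt} runs the dynamics until time $n$. It stops earlier if a family exceeds size $b$, more than $k^2$ families have been started, or the state is not regular. The attempt is {\em cheap} if it lasts $k$ steps or ends with a family of size greater than $b$.

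\begin{proposition}\label{prop:find}
Either the attempt is cheap with probability at least $0.6$, or else $\rho(A)L=O(1)$ and the attempt ends in a clean state with probability at least $c\rho(G)L$.
\end{proposition}
\begin{proof}
We work in the ideal model, where $n$ is determined by the environment. Call $j\in A$ {\em typical} if its branching means satisfy
\[
\ln M_{s,t}\ge S_t-S_s-0.01L\qquad\text{for all }s\le t\le k .
\]
Each $j$ is typical except with negligible probability. Indeed, outside a negligible event, $\hat K^v\le(1+N^{-1/3})N\ip{\hat p^{v-1},w^v}$ for all $1\le v\le k$. Hoeffding's lemma and $\hat K^s/\hat K^t\le6$ then give
\[
\ln M_{s,t}\ge\sum_{v=s+1}^t\Big(\delta\big(R_j^v-\ip{\hat p^{v-1},R^v}\big)-\delta^2/3\Big)-\ln6 .
\]
The conditional mean of $R_j^v-\ip{\hat p^{v-1},R^v}$ is at least $\hat r_{v-1}-h$. By the Azuma--Hoeffding inequality, a deviation of $0.005L$ on some interval has probability $O(k^2N^{-c/\omega})$.

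Discard a negligible set of environments. By a union bound and Markov's inequality, we may assume that the options of the marked adopters are typical, as are all but a fraction $1/k$ of $G$ and of $A$. Fix such an environment with $n<k$. Then $S_n\ge L/2$ and $S_n\ge S_s$ for $s\le n$. So a typical option has $V_0\ge N^{0.49}$ and $M_{s,n}\ge N^{-0.01}$, and hence $M_{t,s}\le N^{0.01}\pi_tV_t$. For a family started on this option at time $t$, Lemma~\ref{lem:bp} gives:
\begin{enumerate}
\item[(1)] If $N^{0.15}\le V_t\le N^{0.2}$, then $\P(Y_n\ge N^{0.1}\text{ and not large})\ge\pi_t/2$.
\item[(2)] If $V_t\ge N^{0.3}$, then $\P(\text{large})\ge\pi_t/2$ and $\P(\text{visible})\le2\P(\text{large})$.
\item[(3)] If $V_t<N^{0.3}$, then $\P(\text{visible})\le\P(\text{large})+2\pi_t$.
\end{enumerate}
By Lemma~\ref{lem:bp}(iii), the sum of $\pi_t$ over $t\ge1$ is at least $cL$ in each of ranges (1) and (2), and at most $L$ in range (3). Marked adopters are in range (2).

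Let $\Lambda$ be the expected number of large families in this environment. By (2), $\Lambda\ge c\rho(A)L$. By (2) and (3), the expected number of visible families is at most $2\Lambda+\rho(A)L+6$, where the last term covers the atypical options.

The slots are independent, and each yields a visible family with probability at most $1-e^{-5}$, so \eqref{eq:none} applies. If $\Lambda\ge3$, some family is large with probability at least $0.95$. If $\Lambda<3$, then $\rho(A)L=O(1)$, and any given set of slots yields no visible family with probability at least $c$. In that case consider, for each slot, the event that it founds a family in $G$ as in (1) and no other slot yields a visible family. These events are disjoint, each gives a clean state at time $n$, and their probabilities sum to at least $c\rho(G)L$.

Now suppose that the real attempt is cheap with probability less than $0.6$. Environments with $n=k$ or $\Lambda\ge3$ give a cheap attempt with conditional probability at least $0.95$. By Lemma~\ref{lem:couple}, the retained environments with $n<k$ and $\Lambda<3$ must therefore have probability at least $0.3$. The proposition follows from Lemma~\ref{lem:couple} with $J'=G$.
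\end{proof}

\subsubsection{Keeping a good option}
Consider one step from a regular state with $X_G\ge N^{0.05}$, and use primes for the new state. Put
\[
\xi=N^{-0.02},\qquad w_G=\sum_{i\in G}\frac{X_i}{X_G}w_i,\qquad W=(1-\xi)(1-\mu)\frac NKw_GX_G\ge\frac{X_G}5 .
\]
Let $\nu_B$ be the mean of $X_B'$ given the new rewards. The step is {\em normal} if the new state is regular, $X_G'\ge W$, and $X_B'\le(1+\xi)\nu_B+N^{0.03}$ for $B=F$ and for every band $B$. By Chernoff bounds, it is abnormal with probability at most $\exp(-N^{0.005})$.

Given a stopping time $\sigma$ and a ratio $Z$, let $\bar Z^t=Z^t$ if $t\le\sigma$ and the first $t$ steps are normal. Otherwise let $\bar Z^t=0$.

\begin{lemma}[Clearly worse options stay rare]\label{lem:mom}
Let $B$ be $F$ or a band, with all gaps at least $u+\delta(a+1)/4$ for some $a\ge1$. Suppose that before time $\sigma$ the state is regular, $X_G\ge x\ge N^{0.05}$, and $\mu|B|K/(mX_G)\le\mu Z_B+\iota$. Put $z=Z_B^0+k\iota$ and $\epsilon=5N^{0.03}/x$. Then for all $t$,
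\[
\E\bar Z_B^t\le e^{-\delta^2t/25}Z_B^0+k\iota,\qquad\|\bar Z_B^t\|_a\le z+k(\epsilon^{a-1}z)^{1/a}.
\]
The same holds for the ideal background when $J\subseteq H$.
\end{lemma}
\begin{proof}
We have $\nu_B\le(N/K)w_BX_G(Z_B+\iota)$, where $w_B$ is a convex combination with weights determined by the current state. By \eqref{eq:ratio}, $\|w_B/w_G\|_a\le e^{-\delta^2/4}$. So the conditional $L^a$ norm of $(1+\xi)\nu_B/W$ is at most $\kappa(Z_B+\iota)$, where $\kappa=e^{-\delta^2/25}$. Note that $1/(1-\kappa)\le k$.

In a normal step $Z_B'\le X_B'/W$. Hence $\E\bar Z_B^{t+1}\le\kappa(\E\bar Z_B^t+\iota)$. This gives the first bound, and shows that the right side is always at most $z$. In a normal step we also have
\[
Z_B'\le(1+\xi)\nu_B/W+\min(X_B',N^{0.03})/W .
\]
The $a$-th power of the last term is at most $\epsilon^{a-1}X_B'/W$. Minkowski's inequality gives
$\|\bar Z_B^{t+1}\|_a\le\kappa(\|\bar Z_B^t\|_a+\iota)+(\epsilon^{a-1}z)^{1/a}$,
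and the second bound follows.
\end{proof}

For $B=F$ we may take $\iota=1$ as long as $Z_H<1$, because $K/X_G=1+Z_H+Z_F$.

About $\rho(J)k$ families are founded in $k$ steps. The next lemma shows that in $H$ only $O(\rho(J)L)$ of them matter. This bound does not grow with $\omega$, and that is what allows us to absorb all the unspecified constants at the end.

\begin{lemma}[Few competitors survive]\label{lem:few}
Start the ideal model, with $J\subseteq H$ and nobody marked, from a regular state with $Z_H<1$ and $Z_F\le N^{0.9}$. Let the horizon $n$ be the first time at which the background has $Z_H\ge1$, or $k$ if that is earlier. Outside a negligible set of environments, the first $n$ steps are normal, $X_G\ge N^{0.05}$ before time $n$, and the conditional expected number of visible families is $O(\rho(J)L)$.
\end{lemma}
\begin{proof}
All counts and ratios refer to the background. Stop at time $n$, at an abnormal step, or when $Z_F>N^{0.94}$. Before this time $X_G\ge N^{0.05}$. Apply the first bound of Lemma~\ref{lem:mom} from each starting time, and use Markov's inequality. Outside a negligible event, all steps up to the stopping time are normal, and
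\[
Z_F^s\le N^{0.03}(1+Z_F^t)
\]
for all $t\le s$ up to that time. Taking $t=0$ shows that we stop only at $n$. Since $X_G^t(1+Z_F^t)\le N$ and $X_G^s(2+Z_F^s)\ge N/5$, we get $X_G^s\ge N^{-0.04}X_G^t$ for $t\le s<n$.

For $j\in H$, concavity of the logarithm gives $\ln(w_j/w_G)\le\delta(R_j-\sum_{i\in G}X_iR_i/X_G)$. The right side has nonpositive conditional mean. By normality and the Azuma--Hoeffding inequality, except with negligible probability the means of option $j$ satisfy
\[
M_{t,s}\le N^{0.01}X_G^s/X_G^t\qquad\text{for all }t\le s\le n .
\]
By Markov's inequality we may assume this for all but a fraction $1/k$ of $J$. The exceptions found at most $\rho(J)$ families in expectation.

Let $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ with $X_G\ge N^{0.05}X_G^{t_i}$, or $n$ if there is no such time before $n$. This gives at most $20$ intervals. For $t_i\le t\le s\le t_{i+1}$, the bounds above give $M_{t,s}\le5N^{0.1}$, where the factor $5$ covers the last step.

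A family founded in $(t_i,t_{i+1}]$ is visible only if it exceeds $b$ by time $t_{i+1}$ or is nonempty at that time. Apply Lemma~\ref{lem:bp} with horizon $t_{i+1}$. Summed over the founding times in the interval, these probabilities are at most $5kN^{-0.15}+2+2\ln(5kN^{0.1})=O(L)$. Each option founds at most $N\mu/m$ families per step in expectation, which completes the proof.
\end{proof}

Let $c_1\in(0,1)$ be a small absolute constant, and put
\[
n_1=\Big\lfloor\frac{c_1}{\rho(G)L}\Big\rfloor,\qquad\ell=(n_1+1)k .
\]

\begin{proposition}\label{prop:keep}
Suppose that $\rho(A)L=O(1)$. From a clean state, with probability at least $c$, we have $X_G\ge N^{0.05}$ throughout the next $\ell$ steps.
\end{proposition}
\begin{proof}
Divide time into {\em windows} of $k$ steps.

\paragraph{The first window.} Apply Lemma~\ref{lem:few} with $J=H$. The background has $Z_H=0$, so the horizon is $k$. By \eqref{eq:none}, no family is visible with probability at least $c$. For $\omega\ge25$, Lemma~\ref{lem:mom} gives $Z_F^k\le N^{0.01}$ outside a negligible event. By Lemma~\ref{lem:couple}, with probability at least $c$ the dynamics keeps $X_G\ge N^{0.05}$ and ends the window in a regular state with $X_H=0$ and $Z_F\le N^{0.01}$.

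Restart the clock at such a state. Let $\sigma$ be the first time at which the last step was abnormal, $Z_H\ge1$, or $Z_F\ge N^{0.3}$. Before $\sigma$ we have $X_G\ge N^{0.69}$. It suffices to show that $\P(\sigma\le n_1k)\le1/2$. Note that
\begin{equation}\label{eq:hor}
n_1k\le k/\rho(G)\le N^\theta\le m .
\end{equation}
In particular, the probability of stopping by time $n_1k$ at an abnormal step is negligible.

\paragraph{The set $F$.} By \eqref{eq:far}, Lemma~\ref{lem:mom} applies with $a=4\theta+1$ and $\iota=1$. It gives $\|\bar Z_F^t\|_a\le N^{0.02}$. Hence $\P(\bar Z_F^t\ge N^{0.3})\le N^{-0.28a}\le N^{-\theta-0.28}$. By \eqref{eq:hor}, the sum over $t\le n_1k$ is negligible.

\paragraph{The bands.} Let $B$ be the band that starts at $a\ge1$. Its gaps are at least $u+\delta a/2\ge u+\delta(a+1)/4$. Apply Lemma~\ref{lem:mom} with $x=N^{0.69}$, $\iota=\rho(B)/x$ and $Z_B^0=0$. Then $\epsilon=5N^{-0.66}$, and $z\le\epsilon\min(1,\rho(B))$ because $\rho(B)<6$. So $\E(\bar Z_B^t)^a\le\rho(B)((k+1)\epsilon)^a$. By \eqref{eq:count}, $\rho(B)\le\rho(G)N^{0.55a}$, and therefore
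\[
\P(\bar Z_B^t\ge N^{-0.002})\le\rho(B)N^{-0.64a}\le\rho(G)N^{-0.09}.
\]
Sum over bands and times using \eqref{eq:hor}. Outside a negligible event, the bands contribute at most $1/4$ to $Z_H$ at all times up to $\min(\sigma,n_1k)$.

\paragraph{Close options: current cohorts.} A {\em cohort} is the union of the families founded on one close option $j$ during one window. Every adopter of a close option lies in exactly one cohort. Let $Z$ be the size of a cohort divided by $X_G$, and let $\varrho=N\mu/m$.

For $0<a\le1$, the function $y^a$ is concave and subadditive. Treat copiers and new founders separately. Jensen's inequality, \eqref{eq:ratio} and $W\ge N^{0.68}$ give
\begin{equation}\label{eq:cohort}
\E[(\bar Z^{t+1})^a\mid\text{history}]\le\exp\Big(2a\xi+\frac{\delta^2a(a-2a_j)}4\Big)(\bar Z^t)^a+\varrho N^{-0.68a}.
\end{equation}
The last term is absent once the cohort's window has ended.

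Put $a_*=1/(10\omega)$ and $a_j'=\max(a_j,a_*)$. For $a=a_j'$, any product of at most $k$ of the exponential factors in \eqref{eq:cohort} is at most $N^{0.03a}$. So at every time in the cohort's own window,
\begin{equation}\label{eq:young}
\E(\bar Z^t)^{a_j'}\le k\varrho N^{-0.65a_j'}\le\varrho N^{-0.64a_j'}.
\end{equation}
By \eqref{eq:count}, the sum of these bounds over close $j$ is at most $6\rho(G)N^{-0.04a_*}$. Now use $y^a\ge\min(y,1)$, Markov's inequality and \eqref{eq:hor}. Outside a negligible event, the cohorts of the current window contribute at most $1/4$ to $Z_H$ at all times up to $\min(\sigma,n_1k)$.

\paragraph{Close options: earlier cohorts.} Consider a cohort whose window ends at time $t$. We claim that
\begin{equation}\label{eq:alive}
\P(\sigma>t,\ Z^t>0)=O(\varrho L).
\end{equation}
Apply Lemmas~\ref{lem:couple} and~\ref{lem:few} from the start of the window, with $J=J'=\{j\}$. On the event in \eqref{eq:alive}, unless the coupling fails, the background has $Z_H<1$ until a family exceeds $b$ or the window ends. In both cases some ideal family is visible. The environments retained in Lemma~\ref{lem:few} contribute $O(\varrho L)$. The discarded ones contribute $\varrho k$ times a negligible factor, and failure of the coupling contributes at most $\varrho N^{-1/5}$. This proves \eqref{eq:alive}.

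Define the {\em value} of the cohort to be $\bar Z^{a_j}$ if $a_j\ge1/L$, and $\mathbf 1\{\bar Z>0\}$ otherwise. By \eqref{eq:young}, \eqref{eq:alive} and H\"older's inequality,
\[
\E[(Z^t)^{a_j};\ \sigma>t]\le O(\varrho L)^{1-a_j/a_j'}\big(\varrho N^{-0.64a_j'}\big)^{a_j/a_j'}=O(\varrho LN^{-0.6a_j}).
\]
When $a_j<1/L$, the same bound on the value follows directly from \eqref{eq:alive}. After time $t$ the value is a nonnegative supermartingale. For $a_j\ge1/L$ this follows from \eqref{eq:cohort}, as $8\xi\le\delta^2/L$. For $a_j<1/L$ it holds because an empty cohort stays empty.

Consider all cohorts whose windows ended strictly before time $\min(\sigma,n_1k)$. By optional stopping and \eqref{eq:count}, their expected total value at that time is $O(n_1\rho(G)L)=O(c_1)$. Suppose that $\sigma\le n_1k$ and none of the negligible events above occurs. Then $Z_H^\sigma\ge1$, so these cohorts contribute at least $1/2$ to $Z_H^\sigma$, and their total value is at least $1/2$. For small $c_1$ this has probability at most $1/4$.
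\end{proof}

\subsubsection{Putting the pieces together}
Let $\Phi_t=\ln(NQ^t(A)+6)$, and define the {\em charge} at time $t$ to be
\[
g_t=\delta(r_t-h-1.32\delta)-4(\Phi_{t+1}-\Phi_t).
\]
If $NQ^t(A)\ge k$, then $\ln(Np^t(A))\ge\Phi_t-6/k-\delta^2/5$. In that case Lemma~\ref{lem:log} with $\gamma=6/N$ gives
\begin{equation}\label{eq:credit}
\E[g_t\mid\text{history}]\le-1.32\delta^2+4\Big(\frac{\delta^2}8+\frac{\delta^2}5+\frac6k\Big)\le-\frac{\delta^2}{100}.
\end{equation}
Next consider an attempt, with its own clock. Before it ends, $|r_t-\hat r_t|\le5k^2b/N$. Also $S_t\le L/2+1$ up to its end, and $\Phi_0\le\ln(k+6)$. So its first $t$ steps have total charge at most
\[
0.6L-0.98\delta^2t-4\Phi_t .
\]
This is always at most $0.6L$. At the end of a cheap attempt it is at most $-0.4L$, because then $t=k$ or $\Phi_t\ge L/4$.

Divide the whole run into phases, according to the state at the start of each phase.
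\begin{enumerate}
\item If $NQ(A)\ge k$, the phase is one step. Its expected charge is negative by \eqref{eq:credit}.
\item Otherwise, if $t=0$ or the state is not regular, the phase is one step. Its charge is at most $L$. The expected number of such phases before time $T$ is at most $1+Te^{-cN}$.
\item Otherwise, the phase is an attempt. If the attempt ends in a clean state, we extend the phase until $NQ(A)<k$ or $\ell$ further steps have passed.
\end{enumerate}
Assign to a phase of the third kind the {\em cost}
\[
0.6L-L\cdot\mathbf 1\{\text{the attempt is cheap}\}-\frac{\delta^2}{100}\cdot(\text{length of the extension}).
\]
Given the history at the start of the phase, the expected cost is at most $0$. This is clear in the first case of Proposition~\ref{prop:find}. In the second case, Propositions~\ref{prop:find} and~\ref{prop:keep} show that the amount subtracted in the last term has expectation at least
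\[
c\,\delta^2\cdot\rho(G)L\cdot\ell\ \ge\ c\,c_1\delta^2k\ \ge\ c\,c_1\omega L .
\]
Neither $c$ nor $c_1$ depends on $\omega$, so we can fix $\omega$ to make this at least $0.6L$.

Now sum the charges up to time $T$. Whether a step lies in an extension is known when the step starts. So by \eqref{eq:credit}, in expectation we may replace the charge of each such step by $-\delta^2/100$. After this replacement, a completed phase of the third kind contributes at most its cost. A phase cut off at time $T$ contributes at most $0.6L$, which exceeds the cost of the full phase by at most $L+\delta^2\ell$. The costs of the phases begun before $T$ have a sum of nonpositive expectation. Since $\delta^2\ell=O(\omega(L+1/\rho(G)))$ and $\rho(G)\ge N\mu/m$, we obtain
\[
\sum_{t<T}\E g_t\le LTe^{-cN}+O\Big(\omega\Big(L+\frac m{N\mu}\Big)\Big).
\]
We have $\Phi_T-\Phi_0\le L$ and $Le^{-cN}\le\delta^2/100$. So \eqref{eq:r} gives
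\[
\Reg_N(T)\le\frac\delta6+h+1.33\delta+O\Big(\frac\omega{\delta T}\Big(L+\frac m{N\mu}\Big)\Big).
\]
The first three terms add up to less than $\delta(2+\log_Nm)$. Finally, $\rho(A)<6$ implies $m>N\mu/6\ge\sqrt N$, so $L\le2\ln m$. This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
In each example all options except the first have the same quality. Write $x_t=Q_1^t$ and $o_t=p_1^t/(1-p_1^t)$. Given the new rewards and the number $K$ of adopters, the number adopting option $1$ is $X\sim\Bin(K,q)$. Here $q/(1-q)=o_tw_1/w_{\rm rest}$, where $w_{\rm rest}$ is the $p^t$-weighted average of the other $w_j$. The probability that $K=0$ is at most $\beta^N\le\mu/(100m)$.

\paragraph{Part (a).} Take $\eta=(1,0,\dots,0)$ and put $y_t=\E(1-x_t)$. Then
\[
y_{t+1}\ge e^{-\delta}\big((1-\mu)y_t+\mu/2\big)-\beta^N\ge e^{-\delta}(1-\mu)y_t+\mu/6 .
\]
Since $e^{-\delta}(1-\mu)\ge1-2\delta$ and $y_0\ge1/2$, induction gives $y_t\ge\mu/(12\delta)$ for all $t$.

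\paragraph{Part (b).} Let $\Delta=\min\{1/8,\ m/(32N\delta(1+\mu T))\}$. If $N\delta\Delta<1$, then $\Delta\le\mu/\delta$ and (a) suffices. Otherwise take $\eta=(\Delta,0,\dots,0)$ and $n=1+\lceil6N\delta\Delta\rceil$, so that $n\le8N\delta\Delta\le N$.

For $K\ge1$, the quantity $(1-x_{t+1})^n$ is the probability that $n$ draws with replacement from the adopters all miss option $1$. The expected number of distinct adopters drawn is at most
\[
\sum_{i=0}^{n-1}(1-1/N)^i\le n\Big(1-\frac{n-1}{3N}\Big)\le n(1-2\delta\Delta)=:n' .
\]
Apply Jensen's inequality, first to this number and then to the reward, using $\E e^{\delta R_1}\le1+2\delta\Delta$. Given the history up to time $t$,
\[
\E(1-x_{t+1})^n+\beta^N\ge\E(1+e^{\delta R_1}o_t)^{-n'}\ge\big(1+(1+2\delta\Delta)o_t\big)^{-n'}\ge(1+o_t)^{-n}.
\]
The last step is Bernoulli's inequality. The right side equals $(1-p_1^t)^n$, which is at least $(1-x_t)^n-n\mu/m$. So for $t\le T$,
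\[
\E x_t\le1-\E(1-x_t)^n\le2n(1+\mu T)/m\le1/2 .
\]
The regret is therefore at least $\Delta/2$.

\paragraph{Part (c).} Let $\Delta=\min\{1/4,\ (\delta/20)\log_Nm\}$, so that $\Delta\ge\delta$. Take $\eta_1=\frac12+\Delta$ and all other qualities equal to $\frac12$. Put $\tau=\lceil2\ln N/(\delta\Delta)\rceil$. We claim that, from any state,
\begin{equation}\label{eq:ext}
\P(x_\tau=0)\ge m^{-19/20}.
\end{equation}
First give option $1$ the quality $\frac12-\Delta$ instead. We always have $o_t\le2/\mu$. If $K\ge2/\mu$, which fails with probability at most $e^{-cN}$, then $o_{t+1}\le X/(K-X+1)+2/m$. A binomial variable satisfies $\E[X/(K-X+1)]\le q/(1-q)$. So \eqref{eq:ratio} gives
\[
\E o_{t+1}\le e^{-3\delta\Delta/4}\,\E o_t+3/m,\qquad\text{and hence}\qquad\E o_\tau\le(2/\mu)N^{-3/2}+3\tau/m .
\]
If $x_\tau>0$, then $K^\tau=0$ or $o_\tau\ge1/(2N)$. So under the altered quality, $x_\tau=0$ with probability at least $0.99$.

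The relative entropy of the altered $\tau$-step process with respect to the true one is
\[
2\Delta\tau\ln\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2\tau\le18(\Delta/\delta)\ln N+1 .
\]
By the data processing inequality, the true probability $P$ of $x_\tau=0$ satisfies $0.99\ln(1/P)\le18(\Delta/\delta)\ln N+1+\ln2$. Thus $P\ge N^{-19\Delta/\delta}$, which proves \eqref{eq:ext}.

Let $e_t=\P(x_t>0)$. From a state with $x=0$, option $1$ reappears within $\tau$ steps with probability at most $2\tau N/m$. Since $Q^0$ is uniform, also $e_t\le2\tau N/m$ for $1\le t\le\tau$. By \eqref{eq:ext},
\[
e_{t+\tau}\le(1-m^{-19/20})e_t+2\tau N/m .
\]
Induction gives $e_t\le2\tau Nm^{-1/20}\le1/N$ for all $t\ge1$. As $x_0=1/m$, the regret is at least $(1-1/N)\Delta$ at every horizon. \qed

\section{Conclusion and Future Work}
A group does not need to represent every option in order to learn by imitation. Above a polynomial in $\ln m$ and $1/\mu$, the long-run cost of a finite population is of order $\delta\log_Nm$. A designer who can set the parameters may take $\delta=\varepsilon/(3+\ln m)$ and $\mu=\delta^2/6$. Then, by Theorem~\ref{thm:main}, $(\ln(2m)/\varepsilon)^{O(1)}$ individuals reach regret $\varepsilon$.

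Some questions remain. Our constants $C_0$ and $C$ are large and we have not computed them. Below the threshold in Theorem~\ref{thm:main}, only Theorem~\ref{thm:large} applies, and it would be good to know the right threshold. The coefficient of $\delta\log_Nm$ lies between $1/21$ and $1$, and its exact value is open. When $\mu$ is much smaller than $\delta^2$, our lower bounds do not show that the additive term of order $\delta$ is needed. Finally, we have assumed that anyone can copy anyone. It is natural to ask what replaces $\ln N$ when copying is restricted to a network.

\end{document}
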